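# DIMENSION-FREE MARKOV CHAIN APPROXIMATION AND A LINEAR TIME SCHEME FOR PORTFOLIO SELECTION WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal consumption and investment in $d$ correlated lognormal stocks under proportional transaction costs. Borrowing and short sales are allowed, subject to solvency at all times. We assume, with bounds independent of $d$, that the coefficients and the gross initial wealth are bounded, that the costs and the initial liquidation value are bounded away from zero, and that the discount rate exceeds a growth threshold. The utility is nonnegative, nondecreasing, concave, and dominated by a sublinear power. The correlations are arbitrary. We prove three results. First, a Markov chain approximation on a lattice of mesh $h$ converges at a positive power of $h$, uniformly in $d$, and for fixed $h$ it has polynomially many states. Second, the value and an $\epsilon$-optimal solvent control can be computed in $d\exp(\epsilon^{-A})$ real arithmetic operations, where $A$ is independent of $d$. The algorithm is deterministic if the initial portfolio contains at most $1/\epsilon$ stocks; otherwise it is randomized, with expected error $\epsilon$. The control opens at most $\epsilon^{-A}$ positions, taken from a list of at most $\exp(\epsilon^{-A})$ stocks. Third, in some markets every $\epsilon$-optimal control needs a list of $\exp(c\epsilon^{-2})$ stocks.

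**Key words.** singular control, state constraints, transaction costs, Markov chain approximation, curse of dimensionality

**AMS subject classifications.** 93E20, 91G10, 91G60, 65Y20

## 1. Introduction.

With proportional transaction costs, Merton's consumption and investment problem [14] becomes a singular control problem with a state constraint. For one stock and power utility it was solved by Davis and Norman [8] and by Shreve and Soner [18]. For $d$ stocks every holding is a state variable, and the value function solves a variational inequality in $d+1$ dimensions. The problem splits in special cases, such as independent stocks with exponential utility [13]. Otherwise, methods that discretize the state space have been used for small $d$ [1, 4], and the simulation method of [15] reaches larger $d$ without a guarantee of near optimality. This raises the question whether the work needed for a given accuracy must grow exponentially with $d$.

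Our starting point is the paper of Budhiraja and Ross [3]. For one stock and a general utility, they proved convergence of the Markov chain approximation method [10, 11]. Three features of their work matter here. The lattice is uniform in the amounts of money invested. A trade that would leave the lattice is replaced by a random move on it. Finally, solvency bounds the volume of trading [3, Lemma 4.4], although trading does not enter the reward directly. With many stocks, the corresponding bound is an $\ell^1$ bound that does not depend on $d$. An $\ell^1$ ball contains only polynomially many points of a fixed lattice, and random rounding inside it changes the liquidation value very little. We use these facts to remove the exponential dependence on $d$.

All results are proved under Condition 2.1, which bounds the data by a single constant $K$. It requires costs bounded away from zero and, unlike [3], a concave utility with a growth bound. Below, $A$ depends only on $K$.

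Theorem 5.3 shows that a Markov decision problem (MDP) on $h\mathbb Z^{d+1}$ approximates the value within $Ah^{1/A}$ for every $d$. This holds even when each position of the true portfolio is much smaller than $h$. Accuracy $\epsilon$ therefore needs at most $(2d+3)^{\epsilon^{-A}}$ states.

Theorem 6.1 improves polynomial dependence on $d$ to linear dependence. It computes the value and an $\epsilon$-optimal control in $d\exp(\epsilon^{-A})$ operations, with errors understood in expectation when the initial portfolio has more than $1/\epsilon$ stocks. For fixed $\epsilon$ and large $d$, this is less than the work of reading the covariance matrix. The control is solvent with probability one. Apart from reducing the initial holdings, it makes at most $\epsilon^{-A}$ round trips over the infinite horizon. Which stocks it uses depends on the path, but they belong to a fixed list of size $\exp(\epsilon^{-A})$. Theorem 7.1 shows that a list of exponential size can be necessary. Without costs, by contrast, one fund suffices [14].

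The closest complexity results known to us concern convex stochastic programs in discrete time. Sampling and stochastic approximation avoid state space grids when the number of stages is fixed [17, 19, 12]. The recursive gradient methods of [6, 20] have costs of the form $\exp(\mathrm{poly}(1/\epsilon))$ per decision, for an error proportional to the number of stages. These methods are randomized, and they do not address a constraint that must hold between trading dates. That constraint matters here, since no short position in a nondegenerate lognormal stock can be left unattended for a fixed time against a cash reserve. We know of no earlier error bound for the present problem that is uniform in $d$, and of no earlier algorithm for it with a proved cost polynomial in $d$.

Several tools are borrowed. The rounding estimate is a dynamic form of Maurey's sampling argument [16]. Our diffusion step is of semi-Lagrangian type [5]; it replaces the nearest neighbor step of [3], which does not extend to general correlations. The algorithm combines price decomposition (see [2]) with the regret bound for projected gradient descent [21]. The lower bound uses a consistent price system in the sense of [7, 9].

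Our exponents are far from optimized, and we make no claim of practical efficiency. We also do not decide whether the cost can be polynomial in $d$ and $1/\epsilon$ jointly.

Section 2 formulates the problem, and section 3 reduces it to discrete time. Section 4 defines the MDP, whose convergence is proved in section 5. Section 6 gives the algorithm and section 7 the lower bound. Three proofs are deferred to the appendix.

We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $u^\pm=\max(\pm u,0)$. The letter $A\ge1$ denotes a constant that depends only on $K$ and may increase from line to line.

## 2. Consumption and investment with many stocks.

A *system* is a filtered probability space $(\Omega,\mathcal F,\mathbb P,\{\mathcal F_t\})$ that satisfies the usual conditions and carries a multidimensional $\{\mathcal F_t\}$-Brownian motion $W$. Stock $i$ has drift $b_i$, volatility vector $\sigma_i$, and cost $\kappa_i$. We put $a_{ij}\doteq\sigma_i\cdot\sigma_j$. The amounts $Z=(X,Y)$ held in the bank and in the stocks satisfy

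$$
\begin{aligned}
dX&=(rX-C)\,dt-\sum_i(1+\kappa_i)\,dM_i+\sum_i(1-\kappa_i)\,dN_i,\\
dY_i&=Y_i(b_i\,dt+\sigma_i\cdot dW)+dM_i-dN_i,\qquad Z(0-)=z=(x,y).
\end{aligned}\tag{1}
$$

Here $C\ge0$ is progressively measurable and locally integrable. The processes $M_i,N_i$ are adapted, nondecreasing, right continuous, and zero at $0-$. Unequal purchase and sale costs $\lambda,\mu$, as in [3], reduce to (1) with $\kappa=(\lambda+\mu)/(2+\lambda-\mu)$ when holdings are valued at the mid price.

The liquidation value is
$$\Lambda(z)\doteq x+\sum_i(y_i-\kappa_i|y_i|).$$
A control $U=(C,M,N)$ is *admissible* if $\Lambda(Z(t))\ge0$ for all $t$, almost surely. Define

$$
J(z,U)\doteq\mathbb E\int_0^\infty e^{-\beta t}f(C(t))\,dt,\qquad V(z)\doteq\sup J(z,U),\tag{2}
$$

where the supremum is over all systems and admissible controls. Let

$$
\rho(\gamma)\doteq\gamma\max\Big\{r+\sum_iu_i(b_i-r)-\frac{1-\gamma}{2}u'au:\ \sum_i\kappa_i|u_i|\le1\Big\}.\tag{3}
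$$

We fix $K\ge2$ and assume the following throughout.

**CONDITION 2.1.**

1. *$r,\beta\in[0,K]$, and $|b_i|\le K$, $|\sigma_i|\le K$, $1/K\le\kappa_i<1$ for all $i$.*
2. *$f$ is concave and nondecreasing, and $0\le f(c)\le Kc^\gamma$ for some $\gamma\in[1/K,1-1/K]$.*
3. *$\beta\ge\rho(\gamma)+1/K$.*
4. *$\|z\|\le K$ and $\Lambda(z)\ge1/K$.*

Part 3 implies $\beta\ge1/K$. If $b_i-r=\sigma_i\cdot\theta$ for all $i$, then $\rho(\gamma)\le\gamma r+\gamma|\theta|^2/(2(1-\gamma))$. Thus part 3 follows from Merton's finiteness condition with margin $1/K$. The matrix $a$ may be singular.

**A priori estimates.** Let $\Theta\doteq\sum_i(M_i+N_i)$ be the trading volume. The next lemma, proved in the appendix, is where the lower bound on the costs is used.

**LEMMA 2.2.** *There is $\gamma'\in[\gamma+1/A,1)$ such that every admissible control, from an initial state of norm at most $2K$, satisfies*

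$$
\mathbb E\int_0^\infty e^{-\beta t}C^{\gamma'}dt\le A,\qquad
\mathbb E\Theta(t)\le Ae^{At},\qquad
\mathbb P\Big[\sup_{s\le t}\|Y(s)\|>L\Big]\le\frac{Ae^{At}}{L}.\tag{4}
$$

For a measurable set $E\subset\Omega\times[0,\infty)$, put $\nu(E)\doteq\mathbb E\int_0^\infty1_Ee^{-\beta t}dt$. Hölder's inequality and (4) give

$$
\mathbb E\int_0^\infty1_Ee^{-\beta t}f(C)\,dt\le A\,\nu(E)^{1/A}.\tag{5}
$$

In particular, $V(z)\le A$. Let $e_0$ be the unit vector in the cash direction.

**LEMMA 2.3.** *Let $\Lambda(z')>0$, $\delta>0$, and $\theta=\Lambda(z')/(\Lambda(z')+\delta)$. Let $U$ be admissible for $z'+\delta e_0$. Starting from $z'$, liquidate the fraction $1-\theta$ of every position and follow $\theta U$. This control is admissible, and its reward is at least $\theta J(z'+\delta e_0,U)$.*

*Proof.* Since $(1-\theta)\Lambda(z')=\theta\delta$, the liquidation leads to the state $\theta(z'+\delta e_0)$. Now use the linearity of (1) and the inequality $f(\theta c)\ge\theta f(c)$. $\square$

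## 3. Reduction to discrete time.

Fix $\Delta\in(0,1]$ and $n\ge1$, and set $t_k=k\Delta$ and $T=n\Delta$. In this section all amounts of money are discounted at rate $r$. The discounted prices and returns are
$$S_i(t)\doteq\exp\big((b_i-r-\tfrac12|\sigma_i|^2)t+\sigma_i\cdot W(t)\big),\qquad R_{k,i}\doteq S_i(t_k)/S_i(t_{k-1}).$$
The ratios $S_i(u)/S_i(s)$, $u\ge s$, are independent of $\mathcal F_s$, and

$$
\mathbb E\sup_{s\le u\le t}\Big(\frac{S_i(u)}{S_i(s)}\Big)^4\le Ae^{A(t-s)},\qquad
\mathbb E\sup_{s\le u\le s+\Delta}\Big|\frac{S_i(u)}{S_i(s)}-1\Big|^4\le A\Delta^2.\tag{6}
$$

**Plans.** We keep long and short holdings in separate *lines* $j\in\{\pm1,\dots,\pm d\}$. Line $j$ has the price, return, and cost of stock $|j|$. Its initial holding is $y^0_j\doteq(y_{|j|}\operatorname{sgn}j)^+$. Closing one unit yields $\lambda_j\doteq\operatorname{sgn}j-\kappa_j$ in cash, and opening one unit costs $\lambda_j+2\kappa_j$. Both numbers lie in $[-2,2]$.

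A *plan* $\pi$ consists of nonnegative $\mathcal F_{t_k}$-measurable holdings $y_{k,j}$, opened amounts $o_{k,j}$, and consumption rates $c_k$, for $0\le k<n$, such that

$$
0\le y_{k,j}-o_{k,j}\le\bar y_{k,j},\qquad\text{where }\ \bar y_{0,j}\doteq y^0_j,\quad\bar y_{k,j}\doteq R_{k,j}y_{k-1,j}.\tag{7}
$$

Thus $\bar y_k$ is the holding just before the trade at step $k$. The cash balance is given by $x_{-1}=x$ and

$$
x_k=x_{k-1}+\sum_j\lambda_j(\bar y_{k,j}-y_{k,j})-2\sum_j\kappa_jo_{k,j}-e^{-rt_k}\Delta c_k.\tag{8}
$$

The liquidation value $\Lambda_k(\pi)\doteq x_k+\sum_j\lambda_jy_{k,j}$ is an affine function of the plan:

$$
\Lambda_k=\Lambda(z)+\sum_{m=1}^k\sum_j\lambda_jy_{m-1,j}(R_{m,j}-1)-\sum_{m=0}^k\Big(2\sum_j\kappa_jo_{m,j}+e^{-rt_m}\Delta c_m\Big).\tag{9}
$$

The liquidation value just before step $k$ is at least $\Lambda_k$. A plan need not be solvent. Its reward and its deficit are
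$$G(\pi)\doteq\sum_kg_kf(c_k),\qquad D(\pi)\doteq\max_k\Lambda_k^-,\qquad\text{where } g_k\doteq\int_{t_k}^{t_{k+1}}e^{-\beta t}dt.$$

A plan is *netted* if $y_{k,j}y_{k,-j}=0$ and $o_{k,j}=(y_{k,j}-\bar y_{k,j})^+$. In a netted plan, a net trade $u$ in stock $i$ costs $u+\kappa_i|u|$, and $\Lambda_k$ is the liquidation value of the net portfolio.

**PROPOSITION 3.1.** *There are constants $A_1,A_2$, depending only on $K$, with the following property. Let $0<\Delta\le\epsilon\le1/(2K)$, and set*
$$T_\epsilon=A_1\log(1/\epsilon),\qquad n=\lceil T_\epsilon/\Delta\rceil+1,\qquad L=\epsilon^{-A_2}.$$
*Then on some system there are a netted plan $\pi$ and a stopping time $\tau\in\{0,\dots,n\}$ such that:*

1. *$c_k\le L$, $\|y_k\|\le L$, $\sum_k\|o_k\|\le L$, and $\mathbb EG(\pi)\ge V(z)-A\epsilon$.*
2. *$\Lambda_k\ge\epsilon-\Xi$ for all $k$, where $\Xi\ge0$ and $\mathbb E\Xi\le\epsilon^{-A}\Delta^{1/2}$.*
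3. *$|x_k|+\|\bar y_k\|\le\epsilon^{-A}$ for $k<\tau$, while $y_k=0$ and $c_k=0$ for $k\ge\tau$.*

*Proof.* By Lemma 2.3, there is an admissible control $U$ for $z-\epsilon e_0$ with reward at least $V(z)-A\epsilon$. Let $Z=(X,Y)$ be its state. Consider first the netted plan from $z$ with net holdings $e^{-rt_k}Y(t_k)$ and consumption
$$c_0=0,\qquad c_k=\Delta^{-1}\int_{t_{k-1}}^{t_k}(C\wedge L)\,ds.$$
Put $I_0=\{0\}$ and $I_k=(t_{k-1},t_k]$. The net trades of this plan are
$$u_{k,i}=\int_{I_k}\frac{S_i(t_k)}{S_i(s)}e^{-rs}\,d(M_i-N_i)(s).$$
Since $u\mapsto u+\kappa_i|u|$ is sublinear, we have $x_k\ge\epsilon+e^{-rt_k}X(t_k)-\Xi$, where
$$\Xi\doteq2\sum_{k,i}\int_{I_k}\Big|\frac{S_i(t_k)}{S_i(s)}-1\Big|\,d(M_i+N_i)(s).$$
Hence $\Lambda_k\ge\epsilon-\Xi$. Optional projection, (6), and (4) give
$$\mathbb E\Xi\le Ae^{AT}\Delta^{1/2},\qquad\mathbb E\sum_k\|u_k\|\le Ae^{AT}.$$

Let $\tau$ be the first $k<n$ at which $\sum_{m\le k}\|u_m\|>L$ or $\|y_k\|>L$, with $\tau=n$ if there is none. Then $\mathbb P[\tau<n]\le Ae^{AT}/L$. Modify the plan by closing all lines at step $\tau$ and consuming nothing from then on. Its liquidation value then stays at the value just before step $\tau$, so the bound $\Lambda_k\ge\epsilon-\Xi$ persists. For $k<\tau$ we have $\|\bar y_k\|\le2L$ and $|x_k|\le K+2L+LT$.

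On $\{\tau=n\}$, Jensen's inequality gives
$$G(\pi)\ge e^{-2\beta\Delta}\int_0^{T_\epsilon}e^{-\beta s}f(C\wedge L)\,ds.$$
The set $E=\{\tau<n\}\cup\{t>T_\epsilon\}\cup\{C>L\}$ satisfies
$$\nu(E)\le Ae^{AT}/L+Ke^{-T_\epsilon/K}+AL^{-1/K}.$$
Choose $A_1$ and then $A_2$ so large that the right side of (5) is at most $A\epsilon$. Since $T\le T_\epsilon+2$, all the assertions follow. $\square$

Conversely, a plan with a small deficit can be made exactly solvent in continuous time.

**PROPOSITION 3.2.** *Let $p\ge1$, and let $\pi$ be a plan with $c_k\le p$ and $\mathbb E\|y_k\|^4\le H^4$ for all $k$. Let $\epsilon>0$ and $P=K^4p^2/\epsilon$. Then there is an admissible control $U^\pi$ for $z$ such that*

$$
J(z,U^\pi)\ge\mathbb E[G(\pi)-PD(\pi)]-APH(T\Delta)^{1/4}-K\epsilon.\tag{10}
$$

*After a partial liquidation at time zero, $U^\pi$ executes a fixed fraction of $\pi$ until a final liquidation.*

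*Proof.* Put $B=K^2p$ and $\delta=\epsilon/B$. The number $B$ bounds the reward of any consumption rate not exceeding $p$. Start from $z+\delta e_0$, make the trades of $\pi$, and consume at rate $c_k$ on $[t_k,t_{k+1})$. Since $\Lambda$ is superadditive, the discounted liquidation value on this interval is at least
$$\Gamma(t)\doteq\delta+\Lambda_k+\sum_j\lambda_jy_{k,j}\big(S_j(t)/S_j(t_k)-1\big).$$
Let $\varrho=\inf\{t:\Gamma(t)\le0\}\wedge T$. Follow the plan on $[0,\varrho)$. At time $\varrho$, liquidate instead of making any prescribed trade, and stop consuming. The discounted proceeds are at least $\Gamma(\varrho-)\ge0$, where $\Gamma(0-)=\delta+\Lambda(z)$. So this control is admissible.

Let
$$F_k=2\sum_jy_{k,j}\sup_{t_k\le t\le t_{k+1}}|S_j(t)/S_j(t_k)-1|.$$
The conditional Minkowski inequality and (6) give $\mathbb EF_k^4\le AH^4\Delta^2$. Therefore

$$
\mathbb E\max_kF_k\le AHn^{1/4}\Delta^{1/2}=AH(T\Delta)^{1/4}.\tag{11}
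$$

If $\varrho<T$, then $D+\max_kF_k\ge\delta$. The reward is thus at least
$$\mathbb EG-(B/\delta)\,\mathbb E[D+\max_kF_k],$$
and $B/\delta=P$. Lemma 2.3 converts this control into one for $z$, at a further loss of at most $K\delta B=K\epsilon$. $\square$

## 4. A Markov decision problem on the lattice.

For $h\in(0,1]$ and real $u$, let $[u]_h$ be the random variable with mean $u$ that is supported on the two multiples of $h$ adjacent to $u$. It equals $u$ if $u\in h\mathbb Z$. It never has the sign opposite to that of $u$, and

$$
\operatorname{Var}[u]_h\le h\min(|u|,h).\tag{12}
$$

Vectors are rounded independently in each coordinate. For a function $v$ on the lattice, $\mathcal Iv(z)\doteq\mathbb Ev([z]_h)$ is its multilinear interpolant. Set
$$\Delta=h^{1/3},\qquad\ell=h^{-1/60},\qquad\mathbb S^h\doteq\{z\in h\mathbb Z^{d+1}:\Lambda(z)\ge0,\ \|z\|\le\ell\}.$$
Every point of $\mathbb S^h$ is a sum of $\lfloor\ell/h\rfloor$ vectors from $\{0,\pm he_0,\dots,\pm he_d\}$. Hence $\#\mathbb S^h\le(2d+3)^{\ell/h}$.

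**The controlled chain.** At a state $(x,y)\in\mathbb S^h$, the controller chooses $c\in[0,\ell]$ and $y'\in h\mathbb Z^d$ with $\|y'\|\le\ell$. This leaves the cash balance

$$
x'=x-\sum_i\big(y_i'-y_i+\kappa_i|y_i'-y_i|\big)-c\Delta.\tag{13}
$$

The action is allowed if $\Lambda(x',y')\ge0$; in particular, doing nothing is allowed. The market then moves for time $\Delta$, and the result is rounded. The chain is killed when it leaves $\mathbb S^h$. Its value function vanishes off $\mathbb S^h$, and on $\mathbb S^h$ it is the unique solution of

$$
V^h(x,y)=\max_{y',c}\Big\{g_0f(c)+e^{-\beta\Delta}\,\mathbb E\,\mathcal IV^h\big(e^{r\Delta}x',(e^{r\Delta}R_{1,i}y_i')_i\big)\Big\}.\tag{14}
$$

The maximum is attained, and a maximizer defines an optimal policy.

## 5. Convergence uniformly in the dimension.

We realize the chain, started at $[z]_h$, on a system enlarged by independent uniform variables that drive all the roundings. Let $\mathbb E^*$ denote integration over these variables only. Amounts are again discounted, so the mesh at step $k$ is $e^{-rt_k}h\le h$. Since $V\le A$ and $V^h\le K^2\ell$, we may assume that $h$ is smaller than a constant depending on $K$.

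**PROPOSITION 5.1.** $\mathcal IV^h(z)\le V(z)+Ah^{1/100}$.

*Proof.* Put $\epsilon=h^{1/100}$, and take the least $n$ with $T\ge K\log(K^2\ell/\epsilon)$. The reward earned after time $T$ is at most $\epsilon$.

Run an optimal policy, and let $\tau$ be the first step at which the state is outside $\mathbb S^h$. Let $\hat y_k,\hat o_k,\hat c_k$ be the holdings after trading, the opened amounts, and the consumption rate, all set to zero for $k\ge\tau$. Let $\hat\Lambda_k$ be the liquidation value after trading when $k<\tau$, and that of the state at step $\tau$ when $k\ge\tau$.

These variables satisfy (9) with an additional term $\sum_{m\le k}\eta_m$. Here $\eta_m$ is the change in liquidation value caused by the rounding at step $m$, and $\eta_m=0$ for $m>\tau$. Rounding does not reverse signs, so $\eta_m$ is a linear combination of the rounding errors with coefficients bounded by 2. By (12),
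$$\mathbb E^*\eta_m=0,\qquad\mathbb E\eta_m^2\le Ah\ell.$$

Let $\pi=\mathbb E^*(\hat y,\hat o,\hat c)$. This process is adapted. The difference $\hat y_{k,j}-\hat o_{k,j}$ lies between zero and the rounded holding before the trade, and the $\mathbb E^*$-mean of that holding is $\bar y_{k,j}$. So $\pi$ satisfies (7) and is a plan. Moreover, $\Lambda_k(\pi)=\mathbb E^*\hat\Lambda_k$, and Jensen's inequality gives
$$\mathbb EG(\pi)\ge\mathcal IV^h(z)-\epsilon.$$

We have $\hat\Lambda_k\ge0$ for $k<\tau$. A deficit can therefore come only from one market move and one rounding. The argument for (11) gives
$$\mathbb ED(\pi)\le\mathbb E\max_k\hat\Lambda_k^-\le A\ell(T\Delta)^{1/4}+A(nh\ell)^{1/2}.$$
Proposition 3.2, with $p=H=\ell$, now yields
$$\mathcal IV^h(z)\le V(z)+A\epsilon+A\epsilon^{-1}\ell^2\big[\ell(T\Delta)^{1/4}+(nh\ell)^{1/2}\big].$$
The last term is at most $A\epsilon^{-1}h^{1/30}\log(1/h)\le A\epsilon$. $\square$

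**PROPOSITION 5.2.** $\mathcal IV^h(z)\ge V(z)-Ah^{1/A}$.

*Proof.* Let $\epsilon\in[\Delta,1/(2K)]$, and take $\pi$ and $\tau$ from Proposition 3.1. Write $y_{k,j}=\alpha_{k,j}\bar y_{k,j}+o_{k,j}$ with adapted $\alpha_{k,j}\in[0,1]$. Since $\pi$ is netted, we can take $\alpha_{k,j}=1$ whenever $o_{k,j}>0$.

Ignoring all constraints for the moment, let the chain consume at rate $c_k$ and hold
$$\check y_{k,j}=[R_{k,j}\hat y_{k-1,j}]\ \text{ before trading},\qquad\hat y_{k,j}=[\alpha_{k,j}\check y_{k,j}+o_{k,j}]\ \text{ after trading},$$
with $\check y_0=[y^0]$. The brackets denote rounding to the current mesh. The first rounding belongs to the transition law, and the second is a randomization by the controller.

By induction, $\mathbb E^*\check y_k=\bar y_k$ and $\mathbb E^*\hat y_k=y_k$. A line of the chain is therefore empty whenever that line of $\pi$ is empty. So the chain is never long and short in the same stock, and these holdings describe lattice portfolios.

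Line $j$ does not decrease at step $k$ if $o_{k,j}>0$, and does not increase otherwise. The cost of the trade is thus
$$\sum_j\chi_{k,j}(\hat y_{k,j}-\check y_{k,j}),\qquad\chi_{k,j}\doteq\lambda_j+2\kappa_j1_{\{o_{k,j}>0\}}.$$
The same coefficients give the cost of the trade in $\pi$. Hence the difference between the chain and the plan is a linear combination of rounding errors, with coefficients that do not depend on the uniform variables.

Let $\Pi_{m,j}=\max_{m\le k<n}S_j(t_k)/S_j(t_m)$. A unit error in line $j$ at step $m$ changes each later holding of that line by at most $\Pi_{m,j}$. It changes the cash balance by at most $2+2\Pi_{m,j}$, because the fractions of it that are closed at the various steps sum to at most one.

Given the market, the rounding errors are orthogonal. By (12), their second moments at step $m$ are at most $h\bar y_{m,j}$ and $hy_{m,j}$ in line $j$, and $h^2$ in cash. Consider the cash balance, the norm of the stock holdings, and the liquidation value, before and after each trade. For each of these $6n$ quantities, the mean square difference between the chain and the plan is at most
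$$nh^2+36h\sum_{m,j}\mathbb E\big[(\bar y_{m,j}+y_{m,j})\Pi_{m,j}^2\big]\le\epsilon^{-A}nh.$$
Here we used (6) and the independence of $\Pi_{m,j}$ from $\mathcal F_{t_m}$.

Outside an event of probability at most
$$\epsilon^{-A}(n^2h+\Delta^{1/2})\le\epsilon^{-A}h^{1/6},$$
all these differences are at most $\epsilon/2$, and so is $\Xi$. Suppose that $\ell\ge\epsilon^{-A}$ with $A$ large enough. Then, outside this event, Proposition 3.1 shows that all states at steps $k<\tau$ lie in $\mathbb S^h$ and that all actions at these steps are allowed.

Follow the construction for at most $n$ steps, as long as its actions are allowed, and do nothing afterwards. This policy uses additional information, but future returns and roundings are independent of that information. By (14), its expected reward is at most $\mathcal IV^h(z)$. Since $G(\pi)\le K^2L$, we obtain
$$\mathcal IV^h(z)\ge V(z)-A\epsilon-\epsilon^{-A}h^{1/6}.$$
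Take $\epsilon=h^{1/A'}$ with $A'=A'(K)$ sufficiently large. $\square$

The two propositions and the count of states give the first main result.

**THEOREM 5.3.** *For every $d$, every problem satisfying Condition 2.1, and every $h\in(0,1]$,*
$$|\mathcal IV^h(z)-V(z)|\le Ah^{1/A}.$$
*In particular, an error of at most $\epsilon\in(0,1/2]$ is achieved by an MDP with at most $(2d+3)^{\epsilon^{-A}}$ states.*

## 6. A computational method with linear cost.

We count the following as single operations: arithmetic, comparisons, square roots, exponentials and logarithms of real numbers, an evaluation of $f$, reading one entry of $b,\kappa,a,z$, and drawing a uniform random number. We write $\mathbf E$ for expectation over the draws of the algorithm.

**THEOREM 6.1.** *There is an algorithm that takes a problem satisfying Condition 2.1 and a number $\epsilon\in(0,1/2]$, performs at most $d\exp(\epsilon^{-A})$ operations, and returns a number $\hat V$ and decision tables for an admissible control $\hat U$, with the following properties.*

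1. *$\mathbf E|\hat V-V(z)|\le\epsilon$ and $\mathbf E[V(z)-J(z,\hat U)]\le\epsilon$.*
2. *If $z$ contains at most $1/\epsilon$ stocks, the algorithm is deterministic.*
3. *Apart from reducing the initial holdings, $\hat U$ makes at most $\epsilon^{-A}$ round trips, each consisting of one opening and one closing trade. They use stocks from a list of size at most $\exp(\epsilon^{-A})$ that is fixed at time zero.*

The stocks interact only through the scalar process $\Lambda_k$. Once solvency is priced by a multiplier, the trading problem is linear, and a single round trip is optimal. Updating the multiplier then requires us to observe only the few stocks already selected. We prove the theorem with errors $A\epsilon$ for $\epsilon\le1/(2K)$; replacing $\epsilon$ by $\epsilon/A$ gives the statement.

**The penalized problem.** Take $T_\epsilon$, $n$, and $L$ as in Proposition 3.1. Let $\mathcal P$ be the convex set of plans with $c_k\le L$ and $\sum_k\|o_k\|\le L$. For such a plan,
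$$\|y_k\|\le\sum_jy^0_jS_j(t_k)+\sum_{m\le k}\sum_jo_{m,j}\frac{S_j(t_k)}{S_j(t_m)}.$$
The weights on the right sum to at most $K+L$. Jensen's inequality and (6) give $\mathbb E\|y_k\|^4\le H^4$, where $H=\epsilon^{-A}$ does not depend on $\Delta$.

Put $P=K^4L^2/\epsilon$ and $\Psi(\pi)\doteq\mathbb E[G(\pi)-PD(\pi)]$. Fix $\Delta$ to be a sufficiently high power of $\epsilon$. Then $n\le\epsilon^{-A}$, and Propositions 3.1 and 3.2 give

$$
\sup_{\text{systems}}\ \sup_{\pi\in\mathcal P}\Psi(\pi)\ge V(z)-A\epsilon,\qquad J(z,U^\pi)\ge\Psi(\pi)-A\epsilon\quad(\pi\in\mathcal P).\tag{15}
$$

Let $\mathbb K\doteq\{\zeta\in\mathbb R_+^n:\sum_k\zeta_k\le P\}$, and write $\Lambda(\pi)$ for the vector $(\Lambda_k(\pi))_k$. Then $\min_{\zeta\in\mathbb K}\zeta\cdot\Lambda(\pi)=-PD(\pi)$. Hence, for every $\mathbb K$-valued random vector $\zeta$,

$$
\mathcal L(\pi,\zeta)\doteq\mathbb E[G(\pi)+\zeta\cdot\Lambda(\pi)]\ge\Psi(\pi).\tag{16}
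$$

**Observation trees.** Let $1/\eta$ be a positive integer. For $R>0$, let $Q(R)$ be the largest element of $\{0,\eta,2\eta,\dots,1/\eta\}$ not exceeding $R$.

An *observation tree of width* $w\ge1$ is a rooted tree with leaves at depth $n-1$. Every other node carries a list of at most $w$ stocks. Its children are indexed by all vectors of values of $Q$, with one coordinate for each listed stock. The market determines a path $v_0,v_1,\dots,v_{n-1}$ from the root: $v_{k+1}$ is the child given by the values $Q(R_{k+1,i})$ for the stocks listed at $v_k$. The tree has at most $n(\eta^{-2}+1)^{wn}$ nodes.

For a child $v'$ of $v$, let $E_{vv'}$ be the event that the listed returns in $R_1$ have the quantized values specified by $v'$. Put
$$q_0(v,v')\doteq\mathbb P[E_{vv'}],\qquad q_i(v,v')\doteq\mathbb E[R_{1,i}1_{E_{vv'}}].$$
Write $\mathbb E_k$ for conditional expectation given $\mathcal F_{t_k}$. On every system, and for every function $\varphi$ on the nodes,
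$$\mathbb E_k\varphi(v_{k+1})=\sum_{v'}q_0(v_k,v')\varphi(v'),\qquad\mathbb E_k[R_{k+1,i}\varphi(v_{k+1})]=\sum_{v'}q_i(v_k,v')\varphi(v').$$

**LEMMA 6.2.** *Let $\zeta$ be a $\mathbb K$-valued function of the leaf of an observation tree of width $w$. In $d\exp((w/(\eta\epsilon))^A)$ operations one can compute a number $\upsilon$ and a plan $\pi^\zeta\in\mathcal P$ such that, on every system,*
$$\sup_{\pi\in\mathcal P}\mathcal L(\pi,\zeta)-\epsilon\le\upsilon\le\mathcal L(\pi^\zeta,\zeta)+\epsilon.$$
*The plan opens at most one position, of size $L$, and never closes a line partially. Its consumption and its decisions to open and close are functions of the current node.*

*Proof.* Let $\xi_k=\mathbb E_k\sum_{m\ge k}\zeta_m$ and $\xi_n=0$. Then $\xi_k\in[0,P]$ is a function of $v_k$. By (9),

$$
\begin{aligned}
\mathcal L(\pi,\zeta)={}&\xi_0\Lambda(z)+\mathbb E\sum_k\big[g_kf(c_k)-\xi_ke^{-rt_k}\Delta c_k\big]\\
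&+\mathbb E\sum_{k,j}\big[\xi_{k+1}\lambda_jy_{k,j}(R_{k+1,j}-1)-2\xi_k\kappa_jo_{k,j}\big].
\end{aligned}\tag{17}
$$

The consumption term is maximized node by node. For the last term, set $\phi_{n-1,j}=0$ and $\psi_n=0$, and define backwards

$$
\begin{aligned}
\phi_{k,j}&=\mathbb E_k\big[\xi_{k+1}\lambda_j(R_{k+1,j}-1)+R_{k+1,j}\phi_{k+1,j}^+\big],\\
\psi_k&=\max\Big\{\mathbb E_k\psi_{k+1},\ \max_j(\phi_{k,j}-2\kappa_j\xi_k)\Big\}.
\end{aligned}\tag{18}
$$

These are functions of $v_k$, bounded by $AnPe^{AT}\le\epsilon^{-A}$.

Let $L_k=L-\sum_{m<k}\|o_m\|$ be the unused budget. Telescoping the process $\sum_j\bar y_{k,j}\phi_{k,j}^+ +L_k\psi_k$ shows that the last term of (17) equals
$$\sum_jy_j^0\phi_{0,j}^+ +L\psi_0-\mathbb E\sum_k\mathcal E_k,$$
where
$$
\begin{aligned}
\mathcal E_k={}&\sum_j\big[\bar y_{k,j}\phi_{k,j}^+-(y_{k,j}-o_{k,j})\phi_{k,j}\big]\\
&+\sum_jo_{k,j}(\psi_k-\phi_{k,j}+2\kappa_j\xi_k)+L_{k+1}(\psi_k-\mathbb E_k\psi_{k+1}).
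\end{aligned}
$$
All three parts of $\mathcal E_k$ are nonnegative for $\pi\in\mathcal P$. They vanish under the following rule. Keep an existing holding in line $j$ if $\phi_{k,j}>0$, and close it otherwise. At the first step with $\psi_k>\mathbb E_k\psi_{k+1}$, open the amount $L$ in a line that attains the inner maximum in (18). This rule therefore maximizes (17).

Now suppose that $\xi_k$, $\phi_{k,j}$, and $\mathbb E_k\psi_{k+1}$ are known only within $\delta$. Applying the rule to the approximations gives $\mathcal E_k\le A\delta(\|\bar y_k\|+L)$. Choosing $c_k$ on a grid of mesh $\delta$ loses at most $Kg_k\delta^\gamma+2L\Delta\delta$ at step $k$. So the plan is optimal within $\epsilon/2$ if $\delta$ is a high enough power of $\epsilon$. Let $\upsilon$ be the maximum of (17), evaluated within $\epsilon/2$ by the same backward summations.

Each conditional expectation is a sum over at most $n_c=(\eta^{-2}+1)^w$ children. If the weights $q_0,q_i$ are known within $\delta'\le1$, then one level of the recursion multiplies the existing error by at most $An_c$ and adds at most $n_c\epsilon^{-A}\delta'$. It suffices to take $\delta'=\exp(-(w/(\eta\epsilon))^A)$.

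It remains to compute the weights. The number $q_0(v,v')$ is the probability that the Gaussian vector of listed log returns lies in a box. By a Gaussian change of measure, $q_i(v,v')$ is $e^{(b_i-r)\Delta}$ times the same probability, with the mean for each listed stock $i'$ shifted by $\Delta a_{ii'}$. After factoring the covariance matrix of the listed stocks, each probability is the standard Gaussian measure of a convex polyhedron in dimension at most $w$.

Replace the coordinates, one at a time, by a discrete law whose distribution function is within $\delta'/(Aw)$ of the normal one. Such a law needs only $(Aw/\delta')^A$ atoms. A convex set meets each line in an interval, so the resulting error in the weight is at most $\delta'$. One weight thus costs $(Aw/\delta')^{Aw}$ operations. There are $d+1$ weights for each edge, and (18) takes $O(d)$ operations for each edge. This gives the stated cost. $\square$

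**The algorithm.** Start with $\zeta^1=0$ and the tree whose lists are all empty. For $s=1,\dots,s_0$, carry out the following steps.

*Step 1.* Apply Lemma 6.2 to $\zeta^s$, obtaining $\upsilon_s$ and $\pi^s$.

*Step 2.* The initial holdings contribute $\sum_jy_j^0\lambda_j(S_j(t_k\wedge\tau_j)-1)$ to $\Lambda_k(\pi^s)$, where $\tau_j$ is the time at which the initial holding in line $j$ is closed. Draw a line $j_s$ with probabilities $y_j^0/\|y^0\|$, and replace this sum by
$$\|y^0\|\lambda_{j_s}\big(S_{j_s}(t_k\wedge\tau_{j_s})-1\big).$$
Call the resulting vector $\Lambda^s$. If $z$ contains at most $1/\epsilon$ stocks, make no draw and put $\Lambda^s=\Lambda(\pi^s)$.

*Step 3.* The price ratios in $\Lambda^s$ are products of one-step returns. Replace every such return $R$ by $Q(R)$, and call the result $\tilde\Lambda^s$. Refine the tree by adding to each list the stocks that occur in $\Lambda^s$ and are held at that node. Every new node determines an old one, and both $\zeta^s$ and $\tilde\Lambda^s$ are functions of the new leaf.

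*Step 4.* At each leaf, let $\zeta^{s+1}$ be the Euclidean projection of $\zeta^s-\alpha\tilde\Lambda^s$ onto $\mathbb K$.

The output is $\hat V=s_0^{-1}\sum_s\upsilon_s$ and $\hat U=U^{\bar\pi}$, where $\bar\pi=s_0^{-1}\sum_s\pi^s$. The parameters $s_0,\eta,\alpha$ are chosen in the proof.

*Proof of Theorem 6.1.* We first claim that there is $H_1=\epsilon^{-A}$, independent of $s$, $\eta$, and the draws, such that

$$
\mathbb E|\Lambda^s|^2\le H_1^2,\qquad\mathbb E|\tilde\Lambda^s|^2\le H_1^2,\qquad\mathbb E|\Lambda^s-\tilde\Lambda^s|^2\le H_1^2\eta^2.\tag{19}
$$

The positions in $\Lambda^s$ have total size at most $K+L$, and all its other terms are bounded by $\epsilon^{-A}$. For consecutive returns of one stock,
$$0\le\prod_mR_m-\prod_mQ(R_m)\le\sum_m\big(R_m-Q(R_m)\big)\prod_{m'\ne m}R_{m'},$$
and $R-Q(R)\le\eta(1+R^2)$. By independence, the first product has $L^2$ norm at most $e^{AT}$, and the difference has $L^2$ norm at most $Ane^{AT}\eta$. Condition on the information available when a position is opened, and sum over its at most $n$ possible closing times. This proves (19).

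Take $1/\eta=\lceil PH_1/\epsilon\rceil$, $s_0=\eta^{-2}$, and $\alpha=P\eta/H_1$. On every market path and for every $\zeta\in\mathbb K$,
$$|\zeta^{s+1}-\zeta|^2\le|\zeta^s-\zeta|^2-2\alpha(\zeta^s-\zeta)\cdot\tilde\Lambda^s+\alpha^2|\tilde\Lambda^s|^2.$$
Summing over $s$ gives

$$
\frac1{s_0}\sum_s\zeta^s\cdot\tilde\Lambda^s\le\min_{\zeta\in\mathbb K}\zeta\cdot\frac1{s_0}\sum_s\tilde\Lambda^s+\frac{P^2}{2\alpha s_0}+\frac{\alpha}{2s_0}\sum_s|\tilde\Lambda^s|^2.\tag{20}
$$

The last two terms together have expectation at most $PH_1\eta\le\epsilon$. By (19), replacing $\tilde\Lambda^s$ by $\Lambda^s$ in the other two terms changes the expectation of each by at most $\epsilon$.

Given the market path and the earlier draws, $\zeta^s$ is known and $\Lambda^s$ has mean $\Lambda(\pi^s)$. Hence
$$\mathbf E\mathbb E[\zeta^s\cdot\Lambda^s]=\mathbf E\mathbb E[\zeta^s\cdot\Lambda(\pi^s)],\qquad\mathbf E\mathbb E\Big|\frac1{s_0}\sum_s\Lambda^s-\Lambda(\bar\pi)\Big|^2\le H_1^2\eta^2,$$
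where the second bound follows from orthogonality. The minimum in (20) is a $P$-Lipschitz function of the average, and $G$ is concave. Therefore
$$\mathbf E\,\frac1{s_0}\sum_s\mathcal L(\pi^s,\zeta^s)\le\mathbf E\Psi(\bar\pi)+4\epsilon.$$
By Lemma 6.2 and (15),
$$\mathbf E\hat V\le\mathbf EJ(z,\hat U)+A\epsilon\le V(z)+A\epsilon.$$
On the other hand, Lemma 6.2, (16), and (15) show that $\hat V\ge V(z)-A\epsilon$ for every outcome of the draws. These two bounds prove part 1. Part 2 holds by Step 2.

All the trees have width at most $2s_0+1/\epsilon\le\epsilon^{-A}$, and hence at most $\exp(\epsilon^{-A})$ nodes. Lemma 6.2 then gives the operation count, since each draw costs $O(d)$ and the remaining work is polynomial in $1/\epsilon$ for each node. Finally, each $\pi^s$ opens at most one position, and each node names at most one line in which to open it. Together with the description of $U^{\bar\pi}$ in Proposition 3.2, this proves part 3. $\square$

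## 7. A market that requires exponentially many stocks.

The *universe* of a control is the set of stocks that are not held initially and are traded with positive probability. By Theorem 6.1, some $\epsilon$-optimal control has a universe of size at most $\exp(\epsilon^{-A})$. This bound is optimal apart from the value of $A$.

**THEOREM 7.1.** *There are $K$ and $c>0$ such that, for all sufficiently small $\epsilon$, some problem satisfying Condition 2.1 has the following property. Every admissible control with $J(z,U)\ge V(z)-\epsilon$ has a universe of at least $\exp(c\epsilon^{-2})$ stocks.*

**The market.** Let $W$ have dimension $m$, and take $r=0$, $\beta=1$, and $f(c)=c\wedge1$. Fix an integer $n_0\ge4$, and put $\kappa_0=n_0^{-2}$. There are two kinds of stocks.

- The $2m$ *core stocks* have as volatility vectors the coordinate vectors of $\mathbb R^m$ and their negatives. Each has drift $1$, cost $1/2$, and initial holding $1/(em)$.
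- The *hedging stocks* have volatility vectors forming a finite $(1/n_0)$-net of the ball of radius 2 in $\mathbb R^m$. Each has drift $0$, cost $\kappa_0$, and initial holding zero.

The initial cash is zero. Then $\|z\|=2/e$, $\Lambda(z)=1/e$, and $\rho(1/4)\le1/2$. So Condition 2.1 holds with $\gamma=1/4$ and $K=n_0^2$. Also $V(z)\le1$.

On average, the core portfolio is just sufficient to finance consumption at rate one. Its risk is of order $m^{-1/2}$, and the direction of that risk is random. The next two lemmas, proved in the appendix, show that the risk can be hedged, but only with a large universe.

**LEMMA 7.2.** *There is an absolute constant $A_0$ such that, for each $n_0$ and all sufficiently large $m$, we have $V(z)\ge1-A_0n_0^{-1/2}m^{-1/2}$.*

**LEMMA 7.3.** *Let $\eta_0=10^{-5}$. For each $n_0$ there is $c_0>0$ such that, for all sufficiently large $m$, every admissible control with $J(z,U)\ge1-\eta_0m^{-1/2}$ has a universe of more than $e^{c_0m}$ stocks.*

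*Proof of Theorem 7.1.* Fix $n_0$ with $A_0n_0^{-1/2}\le\eta_0/2$, and take $m=\lfloor(\eta_0/(2\epsilon))^2\rfloor$. By Lemma 7.2, every $\epsilon$-optimal control satisfies the hypothesis of Lemma 7.3. $\square$

*Remark 7.4.* In this example $d$ is itself exponential in $\epsilon^{-2}$. So Theorem 7.1 limits how far the market can be reduced in advance, but it does not exclude an algorithm that is polynomial in both $d$ and $1/\epsilon$.

## 8. Appendix.

*Proof of Lemma 2.2.* Put $w=e^{rt}+X+\sum_iY_i$ and $u=Y/w$. Solvency gives $w\ge e^{rt}+\sum_i\kappa_i|Y_i|$. Thus $u$ belongs to the set in (3), and $\|u\|\le K$. By (1),
$$dw=\Big[w\Big(r+\sum_iu_i(b_i-r)\Big)-C\Big]dt+w\sum_iu_i\sigma_i\cdot dW-\sum_i\kappa_i\,d(M_i+N_i).$$

On the set in (3) we have $\|u\|\le K$ and $u'au\le K^4$, so $\rho$ is $A$-Lipschitz on $[0,1]$. We can therefore choose $\gamma'\in[\gamma+1/A,1)$ with $\rho(\gamma')\le\beta-1/(2K)$. Consider the process
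$$2Ke^{-\beta t}w(t)^{\gamma'}+\int_0^te^{-\beta s}C^{\gamma'}ds.$$
Trading does not increase it. With $v=C/w$, Itô's formula bounds its drift by
$$e^{-\beta t}w^{\gamma'}\big(-1+v^{\gamma'}-2K\gamma'v\big)\le0,$$
because $v^{\gamma'}\le1+v$ and $2K\gamma'\ge1$. The process is thus a nonnegative supermartingale, which gives the first bound.

Similarly, $r+\sum_iu_i(b_i-r)\le3K^2$, so
$$e^{-3K^2t}w(t)+K^{-1}\int_{[0,t]}e^{-3K^2s}\,d\Theta(s)$$
is a nonnegative supermartingale. Taking expectations gives the second bound. The maximal inequality and $\|Y\|\le Kw$ give the third. $\square$

For the remaining proofs, let $Y^0$ denote the holdings in the market of section 7 when no trade is made. Define
$$\mathcal G(t)\doteq\frac{e^{-t/2}}m\sum_{i=1}^m\cosh W_i(t)-1,\qquad u(t)\doteq\frac{e^{-t/2}}{\sqrt m}\big(\sinh W_i(t)\big)_{i\le m}.$$
The liquidation value of $Y^0(t)$ is $e^{t-1}(1+\mathcal G(t))$, and $d\mathcal G=m^{-1/2}u\cdot dW$. On bounded time intervals, $|u(t)|^2$ has mean $\sinh t$ and variance $O(1/m)$, and all its moments are bounded uniformly in $m$.

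*Proof of Lemma 7.2.* Put $t_*=1-m^{-1/8}$, and divide $[0,t_*]$ into $n_0$ equal intervals $[s_k,s_{k+1}]$. At time $s_k$, sell short the amount $m^{-1/2}$ of the hedging stock whose volatility $\sigma^{(k)}$ is nearest to $u(s_k)$. Close this position at $s_{k+1}$.

Let $\mathcal H(t)$ be the contribution of these trades to the liquidation value. It is constant after $t_*$. If $S^{(k)}$ is the price of the chosen stock, then
$$\sqrt m\,(\mathcal G+\mathcal H)(t_*)=\sum_k\int_{s_k}^{s_{k+1}}\Big[u(t)-(1+\kappa_0)\frac{S^{(k)}(t)}{S^{(k)}(s_k)}\sigma^{(k)}\Big]\cdot dW-\frac2{n_0}.$$
On each interval, the increments of $u$ and of the price ratio are $O(n_0^{-1/2})$ in $L^2$, with absolute constants. Also
$$|u(s_k)-\sigma^{(k)}|\le1/n_0+(|u(s_k)|-2)^+,$$
and the last term tends to zero in $L^2$ as $m\to\infty$, since $\sinh1<4$. Hence, for large $m$,

$$
\mathbb E|(\mathcal G+\mathcal H)(t_*)|\le A_0'\,n_0^{-1/2}m^{-1/2},\tag{21}
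$$

where $A_0'$ is absolute.

Let $\theta=|(\mathcal G+\mathcal H)(t_*)|+2m^{-17/32}$. Consume at rate one, except on $[t_*,t_*+\theta]$, where the rate is zero. The liquidation value is then

$$
e^{t-1}-t+e^{t-1}\mathcal G(t)+\mathcal H(t)+\big((t-t_*)^+\wedge\theta\big).\tag{22}
$$

To make the control admissible, liquidate and stop as in Proposition 3.2 if (22) would become nonpositive.

The Burkholder–Davis–Gundy inequality with exponent 32 shows that, for fixed $n_0$ and outside an event of probability $O(1/m)$,
$$\sup_{t\le6}(|\mathcal G|+|\mathcal H|)\le m^{-7/16},\qquad\sup_{|t-1|\le m^{-1/8}}|\mathcal G(t)-\mathcal G(t_*)|\le m^{-17/32}.$$
When these bounds hold and $m$ is large, $\theta\le m^{-1/8}/2$, and (22) is positive for all $t$. We check three cases.

- If $t\le6$ and $|t-1|\ge m^{-1/8}/2$, then $e^{t-1}-t\ge m^{-1/4}/(8e)$. This dominates the terms containing $\mathcal G$ and $\mathcal H$.
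- If $|t-1|<m^{-1/8}/2$, the last term of (22) equals $\theta$. Moreover, $e^{t-1}\mathcal G(t)+\mathcal H(t)$ differs from $(\mathcal G+\mathcal H)(t_*)$ by at most $m^{-17/32}+m^{-9/16}<2m^{-17/32}$.
- If $t\ge6$, then $\cosh\ge1$ gives $e^{t-1}(1+\mathcal G(t))\ge e^{t/2-1}\ge t+1$, while $|\mathcal H(t)|<1$.

The reward is therefore at least $1-\mathbb E\theta-O(1/m)$, and (21) completes the proof. $\square$

*Proof of Lemma 7.3.* We first show that a control with this reward trades little and bears little risk. Let $\vartheta=\int_0^1(1-C)^+dt$. The hypothesis gives $\mathbb E\vartheta\le3\eta_0m^{-1/2}$.

For $t\in[0,1]$, put $p_i(t)=e^{1-t}/2$ for core stocks and $p_i(t)=1$ for hedging stocks. Then $p_i(t)\in[1-\kappa_i,1+\kappa_i]$. For $t\le1/2$, its distance from both endpoints is at least $\kappa_0$. Itô's formula gives
$$X(t)+\sum_ip_i(t)Y_i(t)+\int_0^tC\,ds+\mathcal C(t)=1+\mathcal M(t),$$
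where
$$\mathcal M(t)=\int_0^t\varsigma\cdot dW,\qquad\varsigma\doteq\sum_ip_iY_i\sigma_i,$$
and $\mathcal C$ is nonnegative and nondecreasing, with $\mathcal C(1/2)\ge\kappa_0\Theta(1/2)$.

Solvency implies $X+\sum_ip_iY_i\ge0$. So $\mathcal M\ge-1$ is a supermartingale, and $\mathcal M(1)\ge\mathcal C(1)-\vartheta$. In particular, $\kappa_0\mathbb E\Theta(1/2)\le\mathbb E\vartheta$, and

$$
\mathbb E\|Y(t)-Y^0(t)\|\le e^{1/2}\,\mathbb E\Theta(1/2)\le m^{-1/2}/\kappa_0,\qquad t\le1/2.\tag{23}
$$

Both $\mathbb E[\vartheta|\mathcal F_t]$ and $\mathcal M(t)+\mathbb E[\vartheta|\mathcal F_t]$ are nonnegative supermartingales with mean at most $\mathbb E\vartheta$. Hence $\mathbb P[\sup_{t\le1}|\mathcal M|\ge\delta]\le2\mathbb E\vartheta/\delta$. Up to the first time that $|\mathcal M|=\delta$, the quadratic variation of $\mathcal M$ has mean at most $\delta^2$. Taking $\delta=m^{-1/2}/100$, we obtain

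$$
\mathbb P\Big[\int_0^1|\varsigma|^2dt\ge\frac1{128m}\Big]\le600\eta_0+\frac{128}{10^4}<\frac12.\tag{24}
$$

Now suppose that the universe has at most $e^{c_0m}$ stocks. Fix $t\in[1/4,1/2]$, and let $\mu(t)$ be the maximum of $|\sigma_i\cdot u(t)|$ over the core stocks and the universe. Split $u(t)=u'+u''$, where $u'$ retains the coordinates with $|\sinh W_i(t)|\le B$. The coordinates of $u'$ are independent, symmetric, and bounded by $B/\sqrt m$. A fourth moment bound gives $\mathbb E|u''|=O(1/B)$. By Hoeffding's maximal inequality,
$$\mathbb E\mu(t)\le O(1/B)+2B\Big(\frac{2\log(4m+2e^{c_0m})}{m}\Big)^{1/2}.$$
Choose $B$ and then $c_0$, depending only on $\kappa_0$, so that the right side is at most $\kappa_0/10800$ for large $m$.

By this bound, (23), and the inequality $\sinh(1/4)>1/4$, each of the following fails with probability at most $1/30$ when $m$ is large:
$$\mu(t)\le\kappa_0/360,\qquad\|Y(t)-Y^0(t)\|\le30m^{-1/2}/\kappa_0,\qquad|u(t)|\ge1/2.$$
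We have $\sum_ip_iY_i^0\sigma_i=m^{-1/2}u$, and $Y-Y^0$ is supported on the core stocks and the universe. So when all three inequalities hold,
$$|\varsigma(t)|\ge\frac{\varsigma\cdot u}{|u|}\ge m^{-1/2}|u|-\frac{3\|Y-Y^0\|\,\mu}{2|u|}\ge\frac{m^{-1/2}}4.$$

The set of $t\in[1/4,1/2]$ at which this bound fails has expected length at most $1/40$. With probability at least $4/5$, its length is at most $1/8$, and then $\int_0^1|\varsigma|^2dt\ge1/(128m)$. This contradicts (24). $\square$
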